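# Thermal noise tunes the landscape: overparametrized quadratic networks learn at the weak-recovery threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

At a random configuration, the Hessian of a very wide quadratic network reveals a teacher of width $p^*$ down to the weak-recovery threshold $\alpha=p^*/2$, but only if the loss is tuned for the purpose. A random configuration is an equilibrium configuration at infinite temperature. We ask what becomes of this BBP transition at lower temperatures, and we prove that the tuning then takes place by itself. For every weighted square loss and every temperature, we find the exact sample ratio $\alpha_c$ above which a wide student aligns with the teacher. Below $\alpha_c$ the weights of the Hessian converge to an explicit function of the labels. Above it, Langevin dynamics from random initialization reaches a finite overlap in a time linear in the dimension, with a width independent of the dimension. As the temperature vanishes, the Hessian weights tend to the optimal spectral preprocessing and $\alpha_c$ decreases to $p^*/2$, whatever the weighting of the loss. In particular, noisy gradient flow on the plain square loss solves weak phase retrieval at every sample ratio above the information-theoretic threshold.

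## 1 Introduction

A signal that leaves no trace in the gradient of a high-dimensional loss can still be visible in its curvature. In phase retrieval it appears as an eigenvalue that leaves the bulk of the spectrum through a Baik–Ben Arous–Péché (BBP) transition [2]. Spectral methods exploit this with a matrix built from preprocessed labels [3]. With a suitable preprocessing they reach the information-theoretic threshold of $\alpha=1/2$ samples per dimension [4, 5].

Annesi, Bocchi and Cammarota [1] found that overparametrization can imitate this construction. They consider a quadratic student of width $p$, a teacher of width $p^*$, and a square loss divided by $a+y$, where $y$ is the label. As $p\to\infty$, the Hessian at initialization has a discontinuous BBP transition (see also [7]) at $\alpha=p^*(1+a)/2$. The weak-recovery threshold $p^*/2$ [4, 6] is reached only in the singular limit $a\to0$. Without the denominator, the spectrum has no left edge at all.

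It is far from clear that training can use this information, because the Hessian changes as soon as the loss decreases [8, 9]. Montanari and Wang [10] locate its transition after any fixed number of gradient steps. For phase retrieval with one GeLU neuron they obtain $\alpha\approx6$, twelve times the optimum. They ask whether standard networks can reach the optimal threshold, and the link between their transition and the later dynamics remains a hypothesis. The optimum is known to be attained from a random start by Bayes-optimal message passing [11], which is designed for the task.

For Langevin training of networks, the guarantees we know of determine the scaling of the sample size but not the constant [12, 13], and those of [12] need exponential time and width for isotropic data. Sharp results exist for spiked matrix models, whose energy is quadratic [14, 15]. Statistical physics methods have described quadratic networks with quadratically many samples [16], and the condensation of hidden units in Bayesian networks [17].

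In this work we regard the random configurations of [1] as the endpoint $\beta=0$ of a family of Gibbs measures, and follow the transition along the whole family. Before it learns anything about the teacher, a wide student partially fits the labels. Its residuals then act as a preprocessing function, and thermal equilibrium drives this function to the optimal one. We obtain the threshold in closed form and prove that Langevin dynamics attains it. To our knowledge, this is the first proof that training a network on the ordinary square loss reaches the weak-recovery threshold of phase retrieval.

The proof needs no mixing estimate. It uses only the small Fisher information of the time-averaged law, an idea due to [18] and applied to inference, at large signal strength, in [19]. Two other ideas are borrowed. Spins with many components behave like a spherical model [20], and near-optimal solutions of random semidefinite programs can be built from the edge of a spectrum [21].

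## 2 The model

We draw $M=\lfloor\alpha N\rfloor$ independent inputs $x^\mu\sim\mathcal N(0,I_N/N)$. As in the appendix of [1], the teacher nodes are orthogonal, $w_l^*=\sqrt N e_l$ for $l\le p^*$. Thus $x^\mu=(u^\mu/\sqrt N,z^\mu)$, with $u^\mu\sim\mathcal N(0,I_{p^*})$ independent of $z^\mu$. The labels are $y_\mu=|u^\mu|^2/p^*$, and by symmetry

$$\mathbb E[uu^\top\mid y]=y\,I_{p^*}.\tag{1}$$

In particular $\mathbb Ey=1$. We also have $\operatorname{Var}y=2/p^*$.

The student has nodes $w_1,\dots,w_p\in\mathbb R^N$, pre-activations $\lambda_j^\mu=w_j\cdot x^\mu$, and outputs

$$\hat y_\mu=\frac{|\lambda^\mu|^2}{p}=x^\mu\cdot Sx^\mu,\qquad S=\frac1p\sum_jw_jw_j^\top .$$

Given any bounded measurable weight $\omega>0$, we write $\omega_\mu=\omega(y_\mu)$ and define

$$\mathcal L=\frac12\sum_\mu\omega_\mu(\hat y_\mu-y_\mu)^2 .$$

The choice $\omega=1/(a+y)$ gives the loss of [1], and $\omega=1$ gives the plain square loss. The Hessian is

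$$\mathcal H=\sum_\mu F^\mu\otimes x^\mu x^{\mu\top},\qquad F^\mu=\frac{2\omega_\mu}p\Big[(\hat y_\mu-y_\mu)I_p+\frac2p\lambda^\mu\lambda^{\mu\top}\Big].\tag{2}$$

We constrain $w=(w_1,\dots,w_p)$ to the sphere $|w|^2=n:=Np$. This fixes $\operatorname{tr}S=N$ and preserves the rotational symmetry among the nodes. With $\pi_0$ the uniform measure, the Gibbs measure is

$$d\pi\propto e^{-V}d\pi_0,\qquad V=\frac{\beta p}2\mathcal L .$$

At $\beta=0$ each node has norm $\sqrt N(1+o(1))$, and we recover the random configurations of [1].

Training follows the spherical Langevin dynamics

$$dw_t=-\nabla V(w_t)\,dt+\sqrt2\,d\mathsf B_t,\qquad w_0\sim\pi_0,$$

where $\mathsf B_t$ is Brownian motion on the sphere. For a given dataset, $\rho_T$ denotes the law of $w_t$ at a uniformly chosen time $t\in[0,T]$, and $\rho_\infty=\pi$. Alignment with the teacher is measured by

$$m^2=\frac1{pN^2}\sum_{j,l}(w_j\cdot w_l^*)^2\in[0,1].$$

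This is the fraction of the student's squared norm that lies in the span of the teacher. Its mean at initialization is $p^*/N$.

"With high probability" (w.h.p.) always refers to the dataset as $N\to\infty$.

## 3 Results

We state the results here and give the proofs in Appendices A–D.

### 3.1 The transition at finite temperature

Let $s_\beta(y)$ be the positive root of the quadratic equation

$$\frac1s-1=\beta\,\omega(y)\,(s-y).\tag{3}$$

It lies between $1$ and $y$. Define

$$\boxed{\ \alpha_c(\beta)=\frac1{\mathbb E\big[(s_\beta(y)-1)(y-1)\big]}\ }\tag{4}$$

**Theorem 1.** Fix $p^*$, $\omega$, $\beta>0$ and $\alpha>0$, and write $\alpha_c=\alpha_c(\beta)$.

**(a)** If $\alpha\le\alpha_c$, then for every $\varepsilon>0$ there are $p_0,T_0$ such that, w.h.p.,
$$\mathbb E_{\rho_T}m^2\le\varepsilon\qquad\text{for all }p\ge p_0,\ T\in[T_0,\infty].$$

**(b)** If $\alpha>\alpha_c$, there are $p_0$ and $c>0$ such that, w.h.p.,
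$$\rho_T(m^2<c)\le\frac1c\Big(\frac NT+\frac1N\Big)\qquad\text{for all }p\ge p_0,\ T\in(0,\infty].$$

**(c)** There are $d_0,c,C>0$, depending only on $p^*,\omega,\beta$, with the following property. If $0<\alpha-\alpha_c\le d_0$, there are $p_0,T_0$ such that, w.h.p.,
$$c(\alpha-\alpha_c)\le\mathbb E_{\rho_T}m^2\le C(\alpha-\alpha_c)\qquad\text{for all }p\ge p_0,\ T\in[T_0N,\infty].$$

None of the constants depends on $N$. The width may be a large constant, as in [1], or may grow with $N$ at any rate. Part (b) says that the expected total time spent at overlap below $c$, up to time $N^2$, is $O(N)$.

As an example, take the loss of [1] and $\beta=1$. Then $s_\beta=\frac12(\sqrt{a^2+4a+4y}-a)$. For $p^*=1$ and $a\to0$ this gives $\alpha_c\to\sqrt{\pi/2}\approx1.25$.

**Zero temperature limit.** Differentiating (3) gives

$$\partial_\beta s_\beta=\frac{\omega\,(y-s_\beta)}{s_\beta^{-2}+\beta\omega}.$$

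This has the sign of $y-1$ and is bounded in absolute value by $|y-1|/\beta$. Hence $1/\alpha_c$ is continuously differentiable, with a strictly positive derivative. Moreover $s_\beta\to1$ as $\beta\to0$, and $s_\beta\to y$ as $\beta\to\infty$. By dominated convergence, $\alpha_c$ decreases from $+\infty$ to

$$\alpha_c(\infty)=\frac1{\operatorname{Var}y}=\frac{p^*}2 .$$

**Corollary.** For every weight $\omega$ and every $\alpha>p^*/2$, the conclusion of Theorem 1(b) holds at all sufficiently large $\beta$.

The student therefore learns throughout the interval $p^*/2<\alpha<p^*(1+a)/2$, where the large-width Hessian of [1] has no outlier at initialization.

**Other teachers.** The proof of Theorem 1 uses only (1) and the fact that $y$ is not constant. Consider any Gaussian single-index model with response $Y$, and train on $y=\mathbb E[u^2\mid Y]$, assumed not constant. Then (1) holds and $\alpha_c(\infty)=1/\operatorname{Var}\mathbb E[u^2\mid Y]$. This is the optimal spectral threshold of [4].

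### 3.2 The Hessian of the uninformed student

**Theorem 2.** If $\alpha\le\alpha_c(\beta)$, then for every $\varepsilon>0$ there are $p_0,T_0$ such that, w.h.p., for all $p\ge p_0$ and $T\in[T_0,\infty]$,

$$\mathbb E_{\rho_T}\,\frac1{Np}\sum_\mu\Big\|\frac{\beta p}2F^\mu-\Big(\frac1{s_\beta(y_\mu)}-1\Big)I_p\Big\|_F^2\le\varepsilon .$$

In this sense the rescaled Hessian becomes $p$ copies of the spectral matrix

$$\mathcal D_\beta=\sum_\mu\Big(\frac1{s_\beta(y_\mu)}-1\Big)x^\mu x^{\mu\top}.$$

For small $\beta$ its weights are approximately $\beta\,\omega(y)(1-y)$, which are those of [1] at infinite width. For $\beta\to\infty$ they tend to $1/y-1$, whatever $\omega$ is. This is the case $a=0$ of [1] and, up to sign, the optimal preprocessing of [5].

The next two paragraphs interpret these results and are not used in the proofs.

A node of a wide network fluctuates like a Gaussian vector whose precision matrix is the Hessian, shifted by a Lagrange multiplier. A sample with Hessian weight $\nu$ thus has output $s=1/(1+\nu)$. The loss requires $\nu=\beta\omega(s-y)$, and the two relations together give (3). Fitting the labels by means of fluctuations forces $\nu=1/y-1$.

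For the loss of [1] and $\beta\ge1$, the function $s_\beta$ is unbounded, so the weights of $\mathcal D_\beta$ have infimum $-1$. The criterion of [1] for a discontinuous BBP transition of $\mathcal D_\beta$ then reduces exactly to (4). Its smooth-edge condition, $\alpha\,\mathbb E(s_\beta-1)^2<1$, holds at $\alpha_c$ because $|s_\beta-1|<|y-1|$. Learning thus sets in at a discontinuous BBP transition, although the overlap of the student grows continuously by Theorem 1(c).

## 4 Conclusion and Discussion

We have followed the BBP transition of [1] from random configurations to configurations of low loss. Three conclusions emerge.

**The optimal Hessian does not have to be designed.** At initialization, optimality requires one particular loss. At low temperature, every weighted square loss produces the same optimal weights.

**The transition is attained by the dynamics.** The proof shows that, above $\alpha_c$, every law with sufficiently small Fisher information is correlated with the teacher. Uninformed metastable states therefore cannot trap a wide student, at any $\alpha>\alpha_c$.

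**The threshold is sharp at every temperature.** It is given by (4), and at large width the squared overlap grows linearly above it.

The results have definite limits. They concern weak recovery, in continuous time. The width $p_0$ depends on $\alpha$ and $\beta$, so they say nothing about noiseless gradient flow, and they do not show that a large width is necessary. Below $\alpha_c$ we prove that the overlap vanishes as $p\to\infty$, not that it vanishes at fixed $p$. We expect that the time $O(N)$ can be lowered to $O(\log N)$, but we have not proved it.

## A Nearly stationary laws

For a probability measure $\rho=f^2\pi$ with $f$ smooth, the Fisher information is $\mathcal I(\rho)=4\int|\nabla f|^2d\pi$. Along the dynamics, the relative entropy with respect to $\pi$ decreases at rate $\mathcal I$. Its initial value is at most $\mathbb E_{\pi_0}V$, because $V\ge0$. Also $\mathbb E_{\pi_0}\hat y_\mu^2\le3|x^\mu|^4$. Convexity of $\mathcal I$ therefore gives, w.h.p. and for all $p$ and $T$,

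$$\mathcal I(\rho_T)\le CNp/T.\tag{5}$$

We use the notation

$$\langle\phi,\psi\rangle=\frac1N\sum_\mu\omega_\mu\phi_\mu\psi_\mu,\qquad\|\phi\|_\omega^2=\langle\phi,\phi\rangle,\qquad r_\mu=\beta\omega_\mu(\hat y_\mu-y_\mu),$$

$$G=\sum_\mu r_\mu x^\mu x^{\mu\top},\qquad\kappa=1-\frac1n-\frac1N\sum_\mu r_\mu\hat y_\mu,\qquad A=\kappa I+G .$$

A matrix with $N$ columns acts on $w\in\mathbb R^n$ node by node. We write $\operatorname{Tr}$ for traces on $\mathbb R^n$ and $\partial$ for Euclidean derivatives. With $J_\mu=\lambda^\mu\otimes x^\mu$,

$$\partial V=Gw,\qquad\partial^2V=G+\Gamma,\qquad\Gamma=\frac{2\beta}p\sum_\mu\omega_\mu J_\mu J_\mu^\top .$$

The following inequality of Cramér–Rao type is an approximate form of $A\succeq S^{-1}$. It holds for every dataset.

**Lemma 1.** Let $Q,U$ be matrices of the same size with $N$ columns, not depending on $w$. Put $B=Q^\top Q$ and $b_\mu=x^\mu\cdot Bx^\mu$. For every $\rho$ and every $\tau\in(0,1]$,

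$$2\operatorname{tr}(Q^\top U)\le\mathbb E_\rho\Big[\operatorname{tr}(BA)+(1+\tau)\operatorname{tr}(U^\top US)+\frac{4\beta}p\Big(N\langle\hat y,b\rangle+\|B\|\,\|\hat y\|_\omega^2\Big)\Big]+\frac{\|B\|\,(7+\mathcal I(\rho))}{\tau p}.$$

*Proof.* Let $\Pi=I-ww^\top/n$ and $\zeta=Aw$. On the sphere $\zeta=\nabla V+\frac{n-1}nw$, so $w\cdot\zeta=n-1$. For a smooth vector field $Y$, the spherical divergence of $\Pi Y$ is $\operatorname{Tr}(\Pi\,\partial Y)-\frac{n-1}nw\cdot Y$. Integration by parts gives

$$\mathbb E_\rho[\zeta\cdot Y]=\mathbb E_\rho\operatorname{Tr}(\Pi\,\partial Y)+\int2f\,\nabla f\cdot Y\,d\pi.\tag{6}$$

Take $\eta=Uw$, $\xi=Q\zeta-\eta$ and $Y=Q^\top(\xi-\eta)$. Then $\zeta\cdot Y=|\xi|^2-|\eta|^2$. By Young's inequality, the last term of (6) is at most

$$\mathbb E_\rho\Big[\tfrac12|\xi|^2+\tfrac\tau2|\eta|^2\Big]+\|B\|\,\mathcal I(\rho)/\tau .$$

We have $\partial\zeta=A+\Gamma+w(\partial\kappa)^\top$ and $\partial\kappa=-(2Gw+\Gamma w)/n$. Using $\Pi Gw=\Pi\zeta$, we find

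$$\operatorname{Tr}(\Pi\,\partial Y)=p\operatorname{tr}(BA)-2p\operatorname{tr}(Q^\top U)+\operatorname{Tr}(\Gamma\Pi B\Pi)-\frac{Qw\cdot(3\xi+\eta)}n+\frac{2(n-1)}{n^2}|Qw|^2 .$$

Since $|Qw|^2\le n\|B\|$, the last two terms sum to at most $\frac12|\xi|^2+\frac\tau2|\eta|^2+7\|B\|/\tau$.

Next, $\Pi J_\mu=J_\mu-\hat y_\mu w/N$ and $|QJ_\mu|^2=p\,\hat y_\mu b_\mu$. Therefore

$$\operatorname{Tr}(\Gamma\Pi B\Pi)=\frac{2\beta}p\sum_\mu\omega_\mu|Q\Pi J_\mu|^2\le4\beta\Big(N\langle\hat y,b\rangle+\|B\|\,\|\hat y\|_\omega^2\Big).$$

Insert these bounds in (6). The terms in $|\xi|^2$ cancel, and $|\eta|^2=p\operatorname{tr}(U^\top US)$. Dividing by $p$ proves the lemma. ∎

## B The uninformed state

We construct the state that the student would occupy if it stayed orthogonal to the teacher. At large $\alpha$ this requires a parameter $q<1$, whose complement $1-q$ is the fraction of the norm condensed at the edge of the spectrum. We work at an inverse temperature $\beta'\in(0,\beta]$.

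**Lemma 2.** There are $q\in(0,1]$ and functions $k>0$, $s$, $\nu$ of $y$ such that

$$k=\frac1{1+q\nu},\qquad s=qk+(1-q)k^2,\qquad\nu=\beta'\omega\,(s-y).\tag{7}$$

Both $k$ and $s$ lie between $1$ and $y$, and $-1/q<\nu\le\beta'\sup\omega$. The numbers

$$D=\alpha\,\mathbb E(k-1)^2,\qquad\chi=\alpha\,\mathbb E[(k-1)(y-1)]$$

satisfy $D\le1$ and $(1-q)(1-D)=0$. Moreover:

- If $\alpha\,\mathbb E(s_{\beta'}-1)^2\le1$, then $q=1$, $k=s=s_{\beta'}$ and $\chi=\alpha/\alpha_c(\beta')$. This is the case whenever $\alpha\le\alpha_c(\beta')$.
- If $\alpha>\alpha_c(\beta')$, then $\chi>1$.

*Proof.* For fixed $q$, the system (7) reads

$$\frac1q\Big(\frac1k-1\Big)=\beta'\omega\,\big(qk+(1-q)k^2-y\big).$$

The left side decreases in $k$ from $+\infty$, and the right side increases to $+\infty$. There is thus a unique positive root, continuous in $q$. Comparing the two sides at $k=1$ gives $1<k\le s<y$ if $y>1$, and $y<s\le k<1$ if $y<1$. This yields the bounds on $\nu$ and the strict inequality $D<\chi$.

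Since $|1/k-1|\le q\beta'\omega|y-1|$, we have $k\to1$ as $q\to0$. By dominated convergence, $D$ is continuous in $q$ and vanishes as $q\to0$.

If $D\le1$ at $q=1$, take $q=1$. Then (7) reduces to (3), and $\chi=\alpha/\alpha_c(\beta')$. Since $D<\chi$ at $q=1$, this case includes all $\alpha\le\alpha_c(\beta')$. Otherwise choose $q<1$ with $D=1$, and then $\chi>D=1$. ∎

We now keep $\nu$ fixed and move away from the edge of the spectrum. For $g\in(0,q]$ define

$$k_g=\frac1{1+g\nu},\qquad D_g=\alpha\mathbb E(k_g-1)^2,\qquad\chi_g=\alpha\mathbb E[(k_g-1)(y-1)],$$

$$\kappa_g=\frac1g-\alpha\mathbb E[\nu k_g],\qquad\theta_g=\frac{(1-g)(1-D_g)}{g^2},\qquad\sigma_g=gk_g+(1-g)k_g^2 .$$

For $g<q$ we have $1+g\nu\ge1-g/q>0$. The function $k_g$ lies between $1$ and $k$, and $D_g<D\le1$. The identity $\nu k_g=(1-k_g)/g$ gives

$$\frac{d\kappa_g}{dg}=-\frac{1-D_g}{g^2}<0\quad(g<q),\qquad\kappa_g+\alpha\mathbb E[\nu\sigma_g]=1+g\theta_g\quad(g\le q).\tag{8}$$

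As $g\uparrow q$, dominated convergence gives $\theta_g\to\theta_q=0$, $\chi_g\to\chi$, and $\sigma_g\to s$ in $L^2$.

## C Random matrix estimates

Fix $g<q$ and write $\nu_\mu=\nu(y_\mu)$. Separating the teacher coordinates from the others, define

$$A_g=\kappa_gI+\sum_\mu\nu_\mu x^\mu x^{\mu\top}=\begin{pmatrix}*&\Lambda^\top\\ \Lambda&R^{-1}\end{pmatrix},$$

$$R^{-1}=\kappa_gI+\sum_\mu\nu_\mu z^\mu z^{\mu\top},\qquad\Lambda=\frac1{\sqrt N}\sum_\mu\nu_\mu z^\mu u^{\mu\top}.$$

With $L=(R\Lambda,\ I)$, the Schur complement $\Sigma\in\mathbb R^{p^*\times p^*}$ is defined by

$$A_g=L^\top R^{-1}L+\Sigma\oplus0.\tag{9}$$

From now on, $o(1)$ denotes a function of the dataset alone that tends to zero in probability.

**Lemma 3.** The following hold w.h.p.

1. $R\succ0$, and $R$, $R^{-1}$, $L$ have bounded operator norms. Moreover $\frac1N\operatorname{tr}R=g+o(1)$ and $\frac1N\operatorname{tr}R^2=\frac{g^2}{1-D_g}+o(1)$.
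2. Uniformly in $\mu$, $\ z^\mu\cdot Rz^\mu=gk_g(y_\mu)+o(1)$ and $z^\mu\cdot R^2z^\mu=\frac{g^2k_g(y_\mu)^2}{1-D_g}+o(1)$.
3. $\Sigma=\frac{1-\chi_g}gI+o(1)$.
4. The vector $v=(e_1,-R\Lambda e_1)$ satisfies $|v|^2+N\sum_\mu(x^\mu\cdot v)^4\le K$. The constant $K$ depends only on upper bounds for $\alpha$, $\sup|\nu|$ and $1/(1-D_g)$.

*Proof of 1.* Let $Z$ be the matrix with rows $z^\mu$. It is independent of the labels, and $\|Z\|\le2+\sqrt\alpha$ w.h.p. Gordon's inequality [22] implies that, for a nonempty closed set $\mathcal K\subset\mathbb R^M$ and a standard Gaussian vector $\gamma\in\mathbb R^M$,

$$\mathbb E\min_{|e|=1}\operatorname{dist}(\sqrt NZe,\mathcal K)\ge\mathbb E\operatorname{dist}(\gamma,\mathcal K)-\sqrt N .$$

Choose $g'\in(g,q)$ and put $3c=\kappa_g-\kappa_{g'}$, which is positive by (8). Condition on the labels and take

$$\mathcal K=\Big\{\lambda:\ \frac1N\sum_\mu\nu_\mu\lambda_\mu^2\le c-\kappa_g\Big\}.$$

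If $\mathcal K$ is empty, then $R^{-1}\succeq cI$ already. Otherwise, we use the scalar inequality $\nu\lambda^2+(\lambda-\gamma)^2/g'\ge\nu k_{g'}\gamma^2$. It shows that, outside an event of exponentially small probability, every $\lambda\in\mathcal K$ satisfies

$$\frac{|\lambda-\gamma|^2}{g'N}\ge\alpha\mathbb E[\nu k_{g'}]-c+\kappa_g-c=\frac1{g'}+c .$$

The right side of Gordon's inequality is therefore at least a positive multiple of $\sqrt N$. By Gaussian concentration, no unit vector $e$ has $\sqrt NZe\in\mathcal K$. Hence $R^{-1}\succeq cI$, again up to an exponentially small probability. By a union bound, the same holds for all the matrices $R_\mu^{-1}$ obtained by deleting one sample. The remaining norm bounds follow because $\nu$ is bounded.

By the Marchenko–Pastur theorem for weights of either sign [23], the spectral measure of $\sum_\mu\nu_\mu z^\mu z^{\mu\top}$ converges to a law $\varrho$. For large $t$, its transform $\mathcal G(t)=\int(\lambda+t)^{-1}d\varrho(\lambda)$ satisfies

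$$t=\frac1{\mathcal G}-\alpha\,\mathbb E\frac\nu{1+\mathcal G\nu}.$$

Since $h\mapsto\kappa_h$ is injective, $\mathcal G(\kappa_h)=h$ for small $h>0$. By the gap just proved, both sides are analytic in a neighbourhood of $(0,g]$, so they agree there. Evaluating and differentiating at $h=g$, with (8), gives the two traces.

*Proof of 2.* The matrix $R_\mu$ is independent of $z^\mu$ and is a bounded rank-one perturbation of $R$. Concentration of Gaussian quadratic forms gives $z^\mu\cdot R_\mu^jz^\mu=\frac1N\operatorname{tr}R^j+o(1)$ for $j=1,2$, uniformly in $\mu$. The claim follows from

$$Rz^\mu=\frac{R_\mu z^\mu}{1+\nu_\mu\,z^\mu\cdot R_\mu z^\mu}.$$

*Proof of 3.* Replace each $z^\mu$ by $\epsilon_\mu z^\mu$, with independent uniform signs. This preserves the law of the data and leaves $R$ unchanged. Each entry of $\Lambda^\top R^j\Lambda$, for $j=1,2$, becomes a quadratic form in the signs. Its off-diagonal part is centred, and its conditional variance is at most

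$$CN^{-2}\max_\mu|u^\mu|^4\,\|ZR^jZ^\top\|_F^2=O(N^{-1}\log^2N).$$

Only the diagonal part survives. By part 2 and (1), $\Lambda^\top R\Lambda=\alpha\mathbb E[g\nu^2k_g\,y]\,I+o(1)$. Since $\nu-g\nu^2k_g=\nu k_g$, the matrix $\Sigma$ converges to

$$\big(\kappa_g+\alpha\mathbb E[\nu k_g\,y]\big)I=\frac{1-\chi_g}g\,I .$$

*Proof of 4.* The same argument with $j=2$ gives

$$|v|^2=1+\frac{\alpha g^2\,\mathbb E[\nu^2k_g^2\,y]}{1-D_g}+o(1).$$

This is bounded as claimed, since $k_g\le1+y$.

Let $O=ZRZ^\top$, taken before the signs are inserted. With the signs,

$$\sqrt N\,x^\mu\cdot v=u_1^\mu-\epsilon_\mu\psi_\mu,\qquad\psi_\mu=\sum_{\mu'}O_{\mu\mu'}\,\nu_{\mu'}u_1^{\mu'}\epsilon_{\mu'}.$$

Below, $K'$ and $K''$ have the same dependence as $K$. By part 2, the row sums $t_\mu=\sum_{\mu'}O_{\mu\mu'}^2$ obey

$$t_\mu\le\|Z\|^2\,z^\mu\cdot R^2z^\mu\le K'(1+y_\mu)^2 .$$

The fourth-moment bound for Rademacher sums, the Cauchy–Schwarz inequality and the symmetry of $O$ give

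$$\mathbb E_\epsilon\sum_\mu\psi_\mu^4\le3\sup|\nu|^4\sum_{\mu,\mu'}O_{\mu\mu'}^2\,t_\mu\,(u_1^{\mu'})^4\le\frac32\sup|\nu|^4\sum_\mu t_\mu\big(t_\mu^2+(u_1^\mu)^8\big)\le K''N .$$

The last step holds w.h.p. by the law of large numbers. Finally, $\epsilon\mapsto\|\psi\|_{\ell^4}$ is convex and $O(\sqrt{\log N})$-Lipschitz. Its variance is $O(\log N)$ by the convex Poincaré inequality [24]. Thus $\sum_\mu\psi_\mu^4\le2K''N$ w.h.p., which proves the claim. ∎

## D Proof of the theorems

Let $\Delta=\|\hat y-s\|_\omega$ be the distance between the outputs of the student and those of the uninformed state. We apply Lemma 1 twice. The first application shows that a student with little overlap has small $\Delta$. The second shows that $\Delta$ cannot be small when $\chi>1$.

### D.1 Comparison with the uninformed state

**Proposition 1.** For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., for all $p\ge1$ and all $\rho$ with $\mathcal I(\rho)\le\delta Np$,

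$$\mathbb E_\rho\Big[\frac\beta2\Delta^2+\frac{1-\chi}q\,m^2\Big]\le C\Big((\beta-\beta')^2+\frac1p\Big)+\varepsilon.\tag{10}$$

The constant $C$ depends only on $\beta$, $\sup\omega$ and an upper bound for $\alpha$.

*Proof.* Fix $g<q$ and let $B_\perp=R+\theta_gR^2$. Apply Lemma 1 with

$$Q=(0,\ B_\perp^{1/2}),\qquad U=B_\perp^{-1/2}L .$$

Then $\operatorname{tr}(Q^\top U)=N-p^*$. By Lemma 3, $\frac1N\operatorname{tr}B=1+o(1)$, and $b_\mu=\sigma_g(y_\mu)+o(1)$ uniformly in $\mu$. Hence

$$\frac1N\operatorname{tr}(BA)=1-\frac1N\sum_\mu r_\mu\big(\hat y_\mu-\sigma_g(y_\mu)\big)+o(1)\big(1+\|\hat y\|_\omega^2\big).$$

Since $B_\perp\succeq R$, we have $U^\top U\preceq L^\top R^{-1}L$. Using (9), Lemma 3(3) and then (8),

$$\frac1N\operatorname{tr}(U^\top US)\le1+g\theta_g+\frac1N\sum_\mu\nu_\mu\big(\hat y_\mu-\sigma_g(y_\mu)\big)-\frac{1-\chi_g}g\,m^2+o(1).$$

The norms of $B$ and $U$ are bounded by a constant depending on $g$. Lemma 1, divided by $N$, therefore yields

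$$\mathbb E_\rho\Big[\frac1N\sum_\mu(r_\mu-\nu_\mu)\big(\hat y_\mu-\sigma_g(y_\mu)\big)+\frac{1-\chi_g}g\,m^2\Big]\le g\theta_g+\frac{4\beta}p\mathbb E_\rho\langle\hat y,\sigma_g\rangle+C_g\Big(\tau+\frac\delta\tau\Big)+o(1)\big(1+\mathbb E_\rho\|\hat y\|_\omega^2\big).$$

By (7),

$$r_\mu-\nu_\mu=\omega_\mu\big[\beta(\hat y_\mu-s(y_\mu))+(\beta-\beta')(s(y_\mu)-y_\mu)\big].$$

Given $\varepsilon'>0$, choose $g$ close to $q$, then $\tau$ small, then $\delta$ small. The limits stated after (8) give, w.h.p.,

$$\mathbb E_\rho\Big[\beta\Delta^2+(\beta-\beta')\langle s-y,\hat y-s\rangle+\frac{1-\chi}q\,m^2\Big]\le\frac{4\beta}p\mathbb E_\rho\langle\hat y,s\rangle+\varepsilon'\big(1+\mathbb E_\rho\Delta^2\big).$$

Both $|s|$ and $|s-y|$ are at most $1+y$. Young's inequality thus bounds $|(\beta-\beta')\langle s-y,\hat y-s\rangle|$ by $\frac\beta8\Delta^2+C(\beta-\beta')^2$. It also bounds $\frac{4\beta}p\langle\hat y,s\rangle$ by $\frac\beta8\Delta^2+C/p$. Taking $\varepsilon'\le\min(\varepsilon,\beta/4)$ proves (10). ∎

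### D.2 Instability of the uninformed state

**Proposition 2.** Let $\beta'=\beta$, and let $g<q$ satisfy $\chi_g>1$. Then w.h.p., for all $p\ge1$ and all $\rho$,

$$\frac{\chi_g-1}2\le C\big(\mathbb E_\rho\Delta^2\big)^{1/2}+\frac Cp\Big(1+\mathbb E_\rho\Delta^2+\mathcal I(\rho)\Big).\tag{11}$$

The constant $C$ depends only on $\beta$, $\sup\omega$ and upper bounds for $\alpha$, $1/q$ and $1/(1-D_g)$.

*Proof.* Apply Lemma 1 with $Q=v^\top$, $U=0$ and $\tau=1$. By Lemma 3(4), both $\|B\|$ and $\|Nb\|_\omega$ are bounded. Hence

$$0\le\mathbb E_\rho[v\cdot Av]+\frac Cp\Big(1+\mathbb E_\rho\Delta^2+\mathcal I(\rho)\Big).$$

We decompose

$$v\cdot Av=v\cdot A_gv+(\kappa-\kappa_g)|v|^2+\beta\langle\hat y-s,Nb\rangle .$$

Since $Lv=0$, the first term is $\Sigma_{11}=(1-\chi_g)/g+o(1)$. The third term is at most $C\Delta$. For the second, we use

$$\langle\hat y-y,\hat y\rangle=\langle s-y,s\rangle+\langle2s-y,\hat y-s\rangle+\Delta^2 .$$

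Together with (8), this gives

$$\kappa\le1-\alpha\mathbb E[\nu s]+C\Delta+o(1)=\kappa_q+C\Delta+o(1)\le\kappa_g+C\Delta+o(1).$$

Combining these estimates and using $g<1$ proves (11). ∎

### D.3 Upper bounds

Recall that $1/\alpha_c(\cdot)$ has a continuous positive derivative. There are thus $C_1,d_0>0$ with the following property. If $0<d\le d_0$ and $\alpha\le\alpha_c(\beta)+d$, then $\beta'=\beta-C_1d$ is positive and $\alpha/\alpha_c(\beta')\le1-d$.

For this $\beta'$, Lemma 2 gives $q=1$ and $1-\chi\ge d$. By (5) and (10), for $T$ larger than a constant,

$$\mathbb E_{\rho_T}m^2\le Cd+\frac{C/p+\varepsilon}d .$$

Taking $d$ small, then $\varepsilon$ small and $p$ large, proves Theorem 1(a). Taking $d=\alpha-\alpha_c$ and $\varepsilon=d^2$, with $p\ge d^{-2}$, proves the upper bound in Theorem 1(c).

For Theorem 2 take $\beta'=\beta$, so that $s=s_\beta$ and $\chi\le1$. Then (10) gives $\mathbb E_{\rho_T}\Delta^2\le C(1/p+\varepsilon)$. By (2) and (3),

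$$\frac{\beta p}2F^\mu-\Big(\frac1{s_\beta(y_\mu)}-1\Big)I_p=\beta\omega_\mu\big(\hat y_\mu-s_\beta(y_\mu)\big)I_p+\frac{2\beta\omega_\mu}p\lambda^\mu\lambda^{\mu\top}.$$

The last matrix has Frobenius norm $2\beta\omega_\mu\hat y_\mu$. The quantity in Theorem 2 is therefore at most $C\,\mathbb E_{\rho_T}[\Delta^2+\|\hat y\|_\omega^2/p]$, which proves the theorem. ∎

### D.4 Lower bounds

Let $\alpha>\alpha_c(\beta)$ and $\beta'=\beta$. By Lemma 2, $d:=\chi-1>0$. Choose $g<q$ with $\chi_g-1\ge d/2$, and let $C_2$ be the constant in (11). Put $c_1=d/(16C_2)$.

Suppose that $p\ge1/c_1$ and $\mathcal I(\rho)\le c_1p$. With $X^2=\mathbb E_\rho\Delta^2$, inequality (11) gives

$$\frac d8\le C_2X+\frac d{16}X^2,\qquad\text{hence}\qquad X\ge\min(1,c_1).$$

For large $N$ the condition $\mathcal I(\rho)\le\delta Np$ of Proposition 1 also holds. Apply (10) with $\varepsilon$ small and $p$ larger than a constant $p_0$. We conclude that, w.h.p., for all $p\ge p_0$ and all $\rho$,

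$$\mathcal I(\rho)\le c_1p\quad\Longrightarrow\quad\mathbb E_\rho m^2\ge c_2:=\frac{q\beta}{4d}\min(1,c_1^2).\tag{12}$$

**Proof of the lower bound in Theorem 1(c).** At $\alpha=\alpha_c$ we have $\alpha\mathbb E(s_\beta-1)^2<1$. After decreasing $d_0$, we therefore have $q=1$ and $D_g\le D\le D_0<1$ throughout $\alpha\le\alpha_c+d_0$. On this interval $C_2$ can be chosen independent of $\alpha$, and $d=(\alpha-\alpha_c)/\alpha_c$. Hence $c_2\ge c(\alpha-\alpha_c)$. By (5), the implication (12) applies to $\rho_T$ as soon as $T\ge CN/c_1$. ∎

**Proof of Theorem 1(b).** We localize (12) to the configurations of small overlap. Take a smooth function $\varphi$ equal to $1$ on $[0,c_2/4]$ and to $0$ on $[c_2/2,\infty)$. Let $P=\mathbb E_{\rho_T}\varphi(m^2)^2$. If $P=0$ there is nothing to prove. Otherwise define $\rho'=\varphi(m^2)^2\rho_T/P$.

Since $|\nabla m^2|^2\le4/n$,

$$\mathcal I(\rho')\le\frac{2\,\mathcal I(\rho_T)+C/n}P .$$

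On the other hand $\mathbb E_{\rho'}m^2\le c_2/2$, so (12) forces $\mathcal I(\rho')>c_1p$. With (5), we obtain

$$\rho_T\big(m^2\le c_2/4\big)\le P\le\frac{2\,\mathcal I(\rho_T)+C/n}{c_1p}\le C'\Big(\frac NT+\frac1{Np^2}\Big).$$

This proves Theorem 1(b). ∎
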